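\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}

\title{Optimal Online Algorithms for MAX $k$-SAT and its Submodular Extensions over Large Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized greedy $\frac34$-approximation algorithm for MAX SAT sets each variable in turn by a rule that appears to need exactly two values. We ask what this rule becomes over arbitrary finite domains. For clauses with at most $k$ variables, $k$ known, we give a polynomial-time online algorithm with ratio $\frac{k+1}{2k}$; on Boolean MAX 2SAT it is the known algorithm. Over large domains no online algorithm does better, even with unlimited time and with each clause shown in full at its first variable. We then replace clauses by monotone submodular functions of the values of at most $k$ variables, which the algorithm may evaluate on any set of values seen so far. The optimal ratio over large domains becomes $\frac{k}{2k-1}$. More generally, it is $\frac12+\frac{d-1}{2(dk-1)}$ for functions that are alternating of order $d\ge2$. For each fixed $d$ this ratio can be approached in polynomial time.
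\end{abstract}

\section{Introduction}

In MAX SAT over general domains, each of the variables $x_1,\ldots,x_n$ takes one value from its own finite domain. A literal asserts that a variable lies in a given subset of its domain, a clause is a weighted disjunction of literals, and we want to satisfy as much weight as possible. Equivalently, we pick one set from each of $n$ collections so as to cover the most weight. In MAX $k$-SAT each clause has at most $k$ variables.

An \emph{online} algorithm receives the variables in a fixed order, each with the literals in which it occurs, and must set each one before it sees the next. It has \emph{ratio} $\rho$ if on every instance its expected value is at least $\rho$ times the optimum.

For Boolean variables, ratio $\frac34$ was obtained by Poloczek and Schnitger \cite{PS}, by Van Zuylen \cite{VZ}, and by Buchbinder, Feldman, Naor, and Schwartz \cite{BFNS}. Poloczek, Williamson, and Van Zuylen \cite{PWZ} showed that the last two algorithms are the same: $x_i$ is made true with probability $t_i/(t_i+f_i)$, truncated to $[0,1]$, where $t_i$ and $f_i$ are the changes that the two values cause in a simple estimate of the final weight. The ratio is optimal \cite{Pol}, and Lalani \cite{Lal} recently proved that it remains so if clauses are revealed in full.

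For larger domains, the plain greedy algorithm has ratio $\frac12$ for every monotone submodular objective \cite{FNW}. With $q$ values per variable, randomization gives $\frac{q}{2q-1}$ \cite{DS,ITY}, but this advantage vanishes as $q$ grows. With unbounded domains and clause lengths, no polynomial-time online algorithm has a constant ratio above $\frac12$ unless $\mathrm{NP}=\mathrm{RP}$ \cite{KPV}. Offline, short clauses help whatever the domain, since the LP rounding of Goemans and Williamson \cite{GW} gives $1-(1-1/k)^k$.

We ask how much short clauses help online, and which algorithm takes the place of $t_i/(t_i+f_i)$. We answer this for any sum of \emph{terms} that each involve at most $k$ variables and are alternating of order $d$ in the sense of Choquet \cite{Cho}. Order $2$ means monotone submodular, order $3$ adds the second-order supermodularity of \cite{KMZ}, and clauses have every order. The algorithm knows $k$ and $d$, and may evaluate terms on any set of values that have arrived. When the domain size is unrestricted, the optimal ratios are as follows.
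\[
\begin{array}{c|c|c}
\text{monotone submodular} & \text{order } d & \text{clauses}\\ \hline
\rule{0pt}{4ex}\dfrac{k}{2k-1} & \dfrac12+\dfrac{d-1}{2(dk-1)} & \dfrac{k+1}{2k}
\end{array}
\]
For clauses the algorithm runs in polynomial time, and the ratio stays optimal when clauses are revealed in full. Over large domains, then, online algorithms match LP rounding for $k\le2$ and for no larger $k$. For fixed finite $d$, polynomial time costs an arbitrarily small $\varepsilon$ in the ratio.

A variable may stand for a whole batch of decisions. So, running time aside, ratio $\frac{k}{2k-1}$ is achievable for any monotone submodular maximization problem that arrives in $k$ batches with a separate constraint on each batch. Submodular welfare with $k$ batches of items is an example.

The closest earlier work is by D\"utting et al.\ \cite{Dut}. They study how to choose a set that stays good when an unknown set is added later, and prove tight ratios of $\frac23$ for submodular functions and $\frac34$ for coverage. This is in essence our problem with two variables, so the two outer entries of the table are theirs for $k=2$. We know of no earlier tight bound for $k\ge3$, or for the intermediate orders when $k=2$. Hiding one good element among elements that look identical, as our hard instances do, is also the method of Feldman et al.\ \cite{FNSZ}. Optimizing an auxiliary potential in place of the objective is in the spirit of Filmus and Ward \cite{FW}.

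The main idea is to judge a distribution on the values of $x_i$ by what \emph{several} independent samples from it would gain together, although only one sample is used. This rewards spreading probability over values that do different things. It turns out that $t_i/(t_i+f_i)$ is what results from looking at one sample for clauses at their last variable and two samples for the others. Two samples suffice for clauses over any domain, if each clause is weighted according to its number of unset variables. For a submodular term with $r\ge2$ unset variables we use up to $2r-2$ samples.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:alg} presents the algorithm and analyzes it for clauses, and Section~\ref{sec:price} completes the analysis for finite $d$. Section~\ref{sec:hard} proves that the ratios are optimal. Section~\ref{sec:bool} recovers the Boolean algorithm, and Section~\ref{sec:conc} lists open questions.

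\section{Notation}
\label{sec:not}

We take the domains $D_1,\ldots,D_n$ to be disjoint, so that a partial assignment is a set of values. For a set function $g$, write $S+a$ for $S\cup\{a\}$, $g(a)$ for $g(\{a\})$, and
\[
g(A\mid S)=g(S\cup A)-g(S),\qquad \nabla_A\, g(S)=g(S)-g(S\cup A).
\]
We say that $g$ has \emph{order $d$} if $\nabla_{A_1}\cdots\nabla_{A_i}g\le0$ for all $1\le i\le d$ and all sets $A_1,\ldots,A_i$. By telescoping, it suffices to check distinct singletons outside $S$. If $g$ has order $d$, then so does $g(\,\cdot\mid S)$.

The objective is $w=\sum_j g_j$, and $\OPT$ is its maximum over assignments. Each term has $g_j(\emptyset)=0$ and depends only on the values of the variables in its \emph{scope}. For finite $d\ge2$ all terms have order $d$. We write $d=\infty$ for the case of clauses, where $g_j(S)=w_j\ge0$ if $S$ meets a set $C_j$ of values, and $g_j(S)=0$ otherwise.

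When $x_i$ arrives, the algorithm learns $D_i$, the terms with $x_i$ in their scope, and for each of them an upper bound $k_j\le k$ on the size of the scope. It may evaluate terms on any subset of $D_1\cup\cdots\cup D_i$, including sets with several values of one variable. We let $S_i$ be its assignment to $x_1,\ldots,x_i$. We let $r_{j,i}$ be $k_j$ minus the number of these variables in the scope of term $j$.

Finally, we put $\rho(0)=1$ and, for $r\ge1$,
\[
\rho(r)=\frac12+\frac{d-1}{2(dr-1)}\quad(d<\infty),\qquad\qquad \rho(r)=\frac{r+1}{2r}\quad(d=\infty).
\]

\section{The Sampling Algorithm and its Analysis}
\label{sec:alg}

Given a distribution $y$ on values, let $X,X_1,X_2,\ldots$ be independent samples from $y$, and let $U_m=\{X_1,\ldots,X_m\}$. The algorithm is built from the coefficients in the following lemma, whose proof we postpone.

\begin{lemma}\label{lem:price}
For each $d$ and each $r\ge1$ there is a polynomial $\kappa_r(z)=\sum_m\kappa_{r,m}z^m$ with the following property. Put $\rho=\rho(r)$ and $\rho'=\rho(r-1)$. For a term $g$ and a distribution $y$, define the \emph{price} of a value $a$ by
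\[
p(a)=\sum_m\kappa_{r,m}\,E[g(a\mid U_m)].
\]
Then for every value $a$ and every set $T$, with $T=\emptyset$ if $r=1$,
\begin{equation}\label{eq:price}
(1-\rho')E[g(X)]+\rho' E[g(T+X)]-\rho\, g(T+a)+p(a)-E[p(X)]\ \ge\ 0 .
\end{equation}
\end{lemma}

We will have $\kappa_1=1$. For $r\ge2$, the polynomial is $\rho'z$ for clauses, and $(1-\rho')+(\rho'-\rho)(1+z+\cdots+z^{2r-3})$ for submodular terms.

The algorithm sets $x_i$ as follows. For each term with $x_i$ in its scope, let $\bar g_j=g_j(\,\cdot\mid S_{i-1})$ and $r_j=r_{j,i-1}$. Find a distribution $y$ on $D_i$ that maximizes
\[
\Phi(y)=\sum_j\sum_m\frac{\kappa_{r_j,m}}{m+1}\,E[\bar g_j(U_{m+1})],
\]
and draw $x_i$ from $y$.

Fix any assignment $x^*$. As in \cite{PS,BFNS,PWZ}, we use the hybrid assignment $\OPT_i$, which follows $S_i$ on the first $i$ variables and $x^*$ on the rest. Define
\[
H_i=\sum_j\Big[(1-\rho(r_{j,i}))\,g_j(S_i)+\rho(r_{j,i})\,g_j(\OPT_i)\Big].
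\]

\begin{lemma}\label{lem:main}
For $i=1,\ldots,n$, we have $E[H_i]\ge E[H_{i-1}]$.
\end{lemma}

The guarantee is an immediate consequence.

\begin{theorem}\label{thm:alg}
For every assignment $x^*$,
\[
E[w(S_n)]\ \ge\ \sum_j\rho(k_j)\,g_j(x^*).
\]
In particular, the algorithm has ratio $\rho(k)$.
\end{theorem}

\begin{proof}
The right side is $H_0$. Since $\OPT_n=S_n$, the left side is $E[H_n]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Condition on $S_{i-1}$. Only terms with $x_i$ in their scope change their contribution. Apply Lemma~\ref{lem:price} to each of the functions $\bar g_j$, with $r=r_j$, $a=x_i^*$, and $T$ the values that $x^*$ gives to the later variables of the scope. (If $g_j$ is a clause, then $\bar g_j$ is that clause or zero.) The first three summands of \eqref{eq:price} are the expected change in the contribution of term $j$. So, if $V$ is the sum of the price functions of these terms,
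\begin{equation}\label{eq:step}
E[H_i-H_{i-1}]\ \ge\ E[V(X)]-V(x_i^*).
\end{equation}

Let $e_a$ be the point mass at $a$. The derivative of $E[\bar g_j(U_{m+1})]$ with respect to $y$, in the direction $e_a-y$, is
\[
(m+1)\big(E[\bar g_j(a\mid U_m)]-E[\bar g_j(X\mid U_m)]\big).
\]
Hence the derivative of $\Phi$ in this direction is $V(a)-E[V(X)]$. It is nonpositive because $y$ maximizes $\Phi$, so the right side of \eqref{eq:step} is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price} for $r=1$ and for clauses]
If $r=1$, then $p(a)=g(a)$ and \eqref{eq:price} is an equality. Now let $r\ge2$, let $g$ be a clause of weight $1$, and take $\kappa_r=\rho'z$. Let $\pi$ be the probability that $X$ satisfies the clause, and let $\alpha,\beta\in\{0,1\}$ indicate whether $a$ and $T$ do. Then $p(a)=\rho'(1-\pi)\alpha$, and \eqref{eq:price} reads
\[
\pi+\rho'(1-\pi)(\alpha+\beta-\pi)\ \ge\ \rho\max(\alpha,\beta).
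\]
If $\alpha=\beta=0$, this holds because $\rho'\le1$. Otherwise the left side is at least
\[
\pi+\rho'(1-\pi)^2\ \ge\ 1-\frac1{4\rho'}\ =\ 1-\frac{r-1}{2r}\ =\ \rho. \qedhere
\]
\end{proof}

For clauses the guarantee also holds against the LP relaxation. Let $y^*$ give a distribution on each domain. For clause $j$, couple these distributions into a random assignment that satisfies the clause with probability $\min(1,\sum_{a\in C_j}y^*_a)$, by laying the events that its literals hold end to end on a circle. Use this assignment as $x^*$ in the $j$th summand of $H_i$. The law of $x_i^*$ is the same for all clauses, so \eqref{eq:step} holds with $V(x_i^*)$ replaced by its mean. Therefore
\[
E[w(S_n)]\ \ge\ \sum_j\frac{k_j+1}{2k_j}\,w_j\min\Big(1,\sum_{a\in C_j}y_a^*\Big).
\]
Moreover, $\Phi$ is a concave quadratic for clauses, so it can be maximized exactly in polynomial time \cite{KTK}.

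\section{Prices for Terms of Finite Order}
\label{sec:price}

We now prove Lemma~\ref{lem:price} for finite $d$ and $r\ge2$. For a polynomial $P=\sum_mP_mz^m$ and a sequence $u(0),u(1),\ldots$, write $P[u]=\sum_mP_mu(m)$. Call $u$ \emph{$h$-monotone} if $(z^t(1-z)^i)[u]\ge0$ for all $t\ge0$ and $0\le i\le h$. The next lemma rests on the discrete form of the classical representation of multiply monotone functions \cite{Wil}.

\begin{lemma}\label{lem:dual}
If $u$ is $h$-monotone and the power series $P/(1-z)^h$ has nonnegative coefficients, then $P[u]\ge0$.
\end{lemma}

\begin{proof}
This is clear for $h=0$. For $h\ge1$, the sequence decreases to a limit $u_\infty\ge0$, so its differences of every positive order tend to $0$. Put $\omega_t=(z^t(1-z)^h)[u]\ge0$. Summing tails $h$ times gives
\[
u(m)=u_\infty+\sum_{t\ge m}\binom{t-m+h-1}{h-1}\omega_t,
\qquad\text{so}\qquad
P[u]=P(1)u_\infty+\sum_t\omega_t\,[z^t]\frac{P}{(1-z)^h}.
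\]
Finally $P(1)\ge0$, since $P\ge0$ on $[0,1)$.
\end{proof}

The polynomial $\kappa_r$ must pass four such tests.

\begin{lemma}\label{lem:poly}
There is a polynomial $\kappa$ with $\kappa(1)=\rho$ such that, with
\[
A=z\kappa-z+1-\rho,\qquad G=1-\rho-(1-\rho')z-(1-z)\kappa,
\]
the following series all have nonnegative coefficients:
\[
\frac{A}{(1-z)^d},\qquad\frac{G}{(1-z)^{d-1}},\qquad\frac{\kappa}{(1-z)^{d-2}},\qquad\frac{\rho-\kappa}{(1-z)^d}.
\]
\end{lemma}

We first show that $\kappa_r=\kappa$ does what we need.

\begin{proof}[Proof of Lemma~\ref{lem:price} for finite $d$]
Define the bounded sequences
\begin{gather*}
u(m)=E[g(U_m)],\qquad v(m)=E[g(T\cup U_m)],\qquad s(m)=E[g((T+a)\cup U_m)],\\
I(m)=E[g(a\mid U_m)-g(a\mid T\cup U_m)].
\end{gather*}
For any set function $f$, applying $z^t(1-z)^i$ to the sequence $E[f(U_m)]$ gives $E[\nabla_{X_{t+1}}\cdots\nabla_{X_{t+i}}f(U_t)]$, because the samples are exchangeable. The sequences $v-u$ and $I$ come from $f=-\nabla_Tg$ and $f=-\nabla_a\nabla_Tg$. So $v-u$ is $(d-1)$-monotone and $I$ is $(d-2)$-monotone. Likewise $c-v$ and $c-s$ are $d$-monotone for a large constant $c$. Since $A$ and $\rho-\kappa$ vanish at $1$, Lemma~\ref{lem:dual} gives
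\begin{equation}\label{eq:four}
G[v-u]\ge0,\qquad \kappa[I]\ge0,\qquad -A[v]\ge0,\qquad(\kappa-\rho)[s]\ge0.
\end{equation}

We have $p(a)=\kappa[s-v+I]$ and $E[p(X)]=((z-1)\kappa)[u]$. Thus the left side of \eqref{eq:price} is
\[
\big((1-\rho')z+(1-z)\kappa\big)[u]+(\rho'z-\kappa)[v]+(\kappa-\rho)[s]+\kappa[I].
\]
The first summand equals $-G[u]$, because $u(0)=0$. Also $\rho'z-\kappa=G-A$. So the expression is the sum of the four quantities in \eqref{eq:four}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $N=dr$ and $\tau=N-d\ge d$. Then
\begin{equation}\label{eq:const}
\begin{gathered}
1-\rho=\frac{\tau}{2(N-1)},\qquad \rho'=\frac{N-2}{2(\tau-1)},\\
\rho'-\rho=\frac{d(d-1)}{2(N-1)(\tau-1)},\qquad
\rho+\rho'-1=\frac{(d-1)(N+\tau-2)}{2(N-1)(\tau-1)}.
\end{gathered}
\end{equation}
Put $Q=1-\rho-z+\rho'z^2$, and expand $Q/(1-z)^{d+1}=\sum_t\gamma_tz^t$. We have
\[
\gamma_t=\frac{1}{d(d-1)}\binom{t+d-2}{d-2}\Big[(1-\rho)(t+d)(t+d-1)-t(t+d-1)+\rho't(t-1)\Big].
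\]
The bracket is a quadratic in $t$ with leading coefficient $\rho'-\rho$. By \eqref{eq:const} it vanishes at $t=\tau-1$ and at $t=\tau$. Therefore
\begin{equation}\label{eq:gamma}
\gamma_t=\binom{t+d-2}{d-2}\frac{(t-\tau)(t-\tau+1)}{2(N-1)(\tau-1)}\ \ge\ 0 .
\end{equation}
We cut the series at these zeros, and set
\[
A=(1-z)^d\sum_{t\le\tau-2}\gamma_tz^t,\qquad \kappa=\frac{A+z-(1-\rho)}{z}.
\]
Since $\gamma_0=1-\rho$, this $\kappa$ is a polynomial, and $\kappa(1)=\rho$. The first series has nonnegative coefficients by \eqref{eq:gamma}.

\emph{The second series.} Expanding the definitions gives $zG+(1-z)A=Q$. Hence
\begin{equation}\label{eq:G}
\frac{zG}{(1-z)^{d-1}}=(1-z)^2\sum_{t>\tau}\gamma_tz^t .
\end{equation}
By \eqref{eq:gamma}, the sequence that equals $\gamma_t$ for $t>\tau$ and $0$ for $t\le\tau$ is a product of two nonnegative, nondecreasing, convex sequences. So it is convex, and the coefficients in \eqref{eq:G}, which are its second differences, are nonnegative.

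Equation \eqref{eq:G} also shows that $z^\tau$ divides $G$. By the definition of $G$,
\begin{equation}\label{eq:head}
\kappa\equiv(1-\rho')+\frac{\rho'-\rho}{1-z}\pmod{z^\tau}.
\end{equation}
(For $d=2$ the degree of $\kappa$ is $\tau-1$, which gives the formula in Section~\ref{sec:alg}.)

\emph{The third series.} For $t<\tau$ the coefficient of $z^t$ is nonnegative by \eqref{eq:head}. Let $t\ge\tau$, and write $(1-z)^{-(d-2)}=\sum_tb_tz^t$. Since $A/(1-z)^{d-2}$ is a polynomial of degree at most $\tau$, the coefficient is $b_t-(1-\rho)b_{t+1}$. This is nonnegative, because $1-\rho\le\frac12$ and $b_{t+1}=\frac{t+d-2}{t+1}\,b_t\le2b_t$.

\emph{The fourth series.} For $t<\tau$, by \eqref{eq:head} the coefficient of $z^t$ is
\[
\binom{t+d-1}{d-1}\Big[(\rho+\rho'-1)-(\rho'-\rho)\frac{t+d}{d}\Big].
\]
This is nonnegative by \eqref{eq:const}, since $t+d\le N+\tau-2$. For $t\ge\tau$ we use $z(\rho-\kappa)=(1-\rho)(1-z)-A$. Since $A/(1-z)^d$ has degree $\tau-2$, the coefficient is $(1-\rho)\,[z^{t+1}](1-z)^{-(d-1)}\ge0$.
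\end{proof}

This completes the proof of Theorem~\ref{thm:alg}. For finite $d$ we do not know how to maximize $\Phi$ efficiently, but the analysis needs only an approximately stationary point.

\begin{theorem}
For each fixed finite $d$, ratio $\rho(k)-\varepsilon$ is achievable with time and number of evaluations polynomial in the number of terms, the number of values, $k$, and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Let $\gap(y)=\max_aV(a)-E[V(X)]$ and $M_i=\max_{a\in D_i}\sum_j\bar g_j(a)$. If $a_i$ attains $M_i$, then
\[
\sum_iM_i\le\sum_{i,j}g_j(a_i)\le k\,w(\{a_1,\ldots,a_n\})\le k\,\OPT.
\]
By \eqref{eq:step}, it therefore suffices to find a random $y$ with $E[\gap(y)]\le\varepsilon M_i/k$.

Let $\Gamma=\max_{r\le k}\sum_m(m+1)|\kappa_{r,m}|$, which is polynomial in $k$ by \eqref{eq:gamma}. Both $|\Phi|$ and $|V|$ are at most $\Gamma M_i$. Moving $y$ by $\eta$ in total variation changes each $V(a)$ by at most $\eta\Gamma M_i$.

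Start from any $y$ and repeat the following Frank--Wolfe step $\lceil\eta^{-2}\rceil$ times. Estimate each $V(a)$ from $\lceil|D_i|/\eta^2\rceil$ trials, so that the largest error has mean at most $\eta\Gamma M_i$. Then replace $y$ by $(1-\eta)y+\eta e_a$, where $a$ has the largest estimate. A step raises $\Phi$ by at least $\eta(\gap(y)-4\eta\Gamma M_i)$ in expectation, and $\Phi$ can rise by at most $2\Gamma M_i$ in all. So the iterate at the start of a uniformly random step has $E[\gap(y)]\le6\eta\Gamma M_i$. Take $\eta=\varepsilon/(6k\Gamma)$.
\end{proof}

\section{Matching Hard Instances}
\label{sec:hard}

The results of this section hold for all randomized online algorithms, whatever their running time.

\begin{theorem}\label{thm:hard}
For all $d$, $k$, $q$ and every online algorithm, there is an instance with $k$ variables, $q$ values per variable, and $\OPT=1$, on which the algorithm has expected value at most $\rho(k)+k/q$.
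\end{theorem}

\begin{proof}
For $r\ge1$ define
\[
\varphi_r(m)=\binom{dr-m}{d}\Big/\binom{dr}{d}\quad(d<\infty),\qquad\qquad\varphi_r(m)=(1-1/r)^m\quad(d=\infty),
\]
where $\binom xd=0$ for $x<d$, and $0^0=1$. Choose \emph{secrets} $a_t\in D_t$ independently and uniformly. Let $u_{k+1}\equiv1$. For $t=k,\ldots,1$, with $r=k-t+1$ and $m=|(S\cap D_t)\setminus\{a_t\}|$, let
\begin{equation}\label{eq:rec}
u_t(S)=\mathbf 1[a_t\notin S]\,\big(\varphi_r(m)-\varphi_r(m+1)\big)+\varphi_r(m+1)\,u_{t+1}(S).
\end{equation}
The objective is $w=1-u_1$. By backward induction, $u_t(S)=\varphi_r(|S\cap D_t|)$ whenever $S$ has no value of a variable after $x_t$. So $w(\emptyset)=0$, and the restriction of $w$ to $D_1\cup\cdots\cup D_t$ depends only on $a_1,\ldots,a_{t-1}$.

For finite $d$ the instance has the single term $w$. Call a set function \emph{good} if it is nonnegative and stays so after up to $d$ of the operators $\nabla$ are applied. Sums of good functions are good. So are products of good functions of disjoint sets of values, since each singleton difference acts on one factor. The function $\mathbf 1[a_t\notin S]$ is good. By Pascal's rule, the sequences $\varphi_r(m+1)$ and $\varphi_r(m)-\varphi_r(m+1)=\binom{dr-1-m}{d-1}/\binom{dr}{d}$ are $d$-monotone, so they define good functions of $S$. Hence $u_1$ is good, and $w$ has order $d$.

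For $d=\infty$ we give the clauses explicitly. Let $R_t\subseteq D_t$ contain each value independently with probability $1/(k-t+1)$. There is one clause for each outcome $R=(R_1,\ldots,R_k)$, weighted by its probability. Its literal on $x_t$ is $R_t$ if $a_s\notin R_s$ for all $s<t$, and is empty otherwise. Conditioning on whether $a_t\in R_t$ shows that the unsatisfied weight obeys \eqref{eq:rec}. The literals on $x_1,\ldots,x_t$ depend only on $a_1,\ldots,a_{t-1}$.

In both cases the assignment $a$ has value $1$, because $\varphi_1(1)=0$. The algorithm picks $a_t$ with probability $1/q$, so with probability at least $1-k/q$ it misses every secret. In that event its output has $1-u_k=1=\rho(1)$ and, for $t<k$,
\[
1-u_t=1-\varphi_r(1)+\varphi_r(2)(1-u_{t+1}).
\]
It remains to check that $1-\varphi_r(1)+\varphi_r(2)\rho(r-1)=\rho(r)$ for $r\ge2$. For $d=\infty$ the left side is $\frac1r+\frac{r-1}{2r}=\rho(r)$. For finite $d$, by \eqref{eq:const}, it is
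\[
1-\frac\tau N+\frac{\tau(\tau-1)}{N(N-1)}\cdot\frac{N-2}{2(\tau-1)}=1-\frac{\tau}{2(N-1)}=\rho(r).
\]
Thus the expected value is at most $\rho(k)+k/q$, and the same holds for some fixed choice of the secrets.
\end{proof}

These instances rely on hiding the later literals of a clause. For clauses we can do without this, by having the algorithm itself state the past secrets and using other clauses to keep it honest.

\begin{theorem}\label{thm:full}
Suppose that each clause is revealed in full when its first variable arrives. Over unrestricted finite domains, no online algorithm for MAX $k$-SAT has ratio greater than $\frac{k+1}{2k}$, even on satisfiable instances in which every clause has exactly $k$ nonempty literals.
\end{theorem}

\begin{proof}
The variables are the points $v\in[k]^L$, in lexicographic order. A \emph{line} in direction $\ell$ consists of $k$ points that differ only in coordinate $\ell$. Each of the $Lk^{L-1}$ lines gets an independent uniform secret in $[q]^k$, whose $t$th symbol we attach to the $t$th point of the line.

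A value of $v$ is a tuple $(p_1,\ldots,p_L)$ of strings, with $p_\ell\in[q]^{v_\ell}$. The last symbol of $p_\ell$ is the \emph{move} in direction $\ell$, and the earlier symbols are the \emph{claim}. A claim is \emph{honest} if it is a prefix of the secret of the line through $v$ in that direction.

A line in direction $\ell$ carries one clause for each $R=(R_1,\ldots,R_k)$, where $R_t\subseteq[q]$, weighted as in the previous proof. A value of the $t$th point of the line satisfies this clause if
\begin{enumerate}
\item its claims in directions $1,\ldots,\ell-1$ are honest, and
\item its string $p_\ell=(h_1,\ldots,h_t)$ has $h_t\in R_t$ and $h_s\notin R_s$ for all $s<t$.
\end{enumerate}
Each line has total weight $1$. Since $R_k=[q]$, taking every string to be a prefix of the corresponding secret satisfies all clauses.

The clauses of a line $\lambda$ in direction $\ell$ depend on secrets only through the first condition. Each symbol involved is attached to a point obtained from a point of $\lambda$ by lowering a coordinate $\ell'<\ell$. Such a point precedes every point of $\lambda$. So all that is known when $v$ is set is independent of the symbols attached to $v$, and each move equals the corresponding symbol with probability $1/q$.

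Let $S'$ be the output $S$ of the algorithm with all claims made honest and all moves kept. Under $S'$, each line is a copy of the instance of Theorem~\ref{thm:hard}, and so contributes at most $\rho(k)+k/q$ in expectation. Now consider a point whose first dishonest claim in $S$ is in direction $\ell$. In directions before $\ell$ it satisfies the same clauses under $S$ as under $S'$. In directions after $\ell$ it satisfies none under $S$. So each point can give $S$ an advantage on only one line, and $w(S)\le w(S')+k^L$. Dividing by $\OPT=Lk^{L-1}$, we find that the ratio is at most $\rho(k)+k/q+k/L$.

Some literals may be empty. To remove them, replace each clause by $c$ copies that share its weight equally. For each copy and each of its $k$ variables, add a new value that satisfies only that copy. The new values reveal nothing about the secrets, and each gains at most $1/c$. Now let $q$ and $L$, and then $c$, be large.
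\end{proof}

\section{The Boolean Algorithm}
\label{sec:bool}

We check that on Boolean MAX 2SAT, with $k_j$ the true length of clause $j$, our algorithm is that of \cite{VZ,BFNS,PWZ}. Consider the clauses not satisfied by $S_{i-1}$. In the notation of \cite{PWZ}, $W_i$ and $\bar W_i$ are the weights of those whose only unset literal is $x_i$ or $\bar x_i$, while $F_i$ and $\bar F_i$ are the weights of the others that contain $x_i$ or $\bar x_i$. There it is shown that $2t_i=W_i+F_i-\bar W_i$ and $2(t_i+f_i)=F_i+\bar F_i$.

If $y$ is the probability that $x_i$ is true, then $\kappa_1=1$ and $\kappa_2=z$ give
\[
\Phi(y)=W_i\,y+\bar W_i(1-y)+\tfrac12F_i\big(1-(1-y)^2\big)+\tfrac12\bar F_i(1-y^2).
\]
Hence $\Phi'(y)=2t_i-2(t_i+f_i)y$. If $t_i,f_i>0$, the maximum is at $y=t_i/(t_i+f_i)$. If $f_i\le0$ then $y=1$ is a maximum, and if $t_i\le0$ then $y=0$ is. The two algorithms therefore agree up to ties. Theorem~\ref{thm:alg} adds that on these instances the expected value is at least the weight of the unit clauses satisfied by any $x^*$, plus $\frac34$ of the weight of the other clauses that it satisfies.

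On longer Boolean clauses, the algorithm of \cite{PWZ} maximizes the same $\Phi$ with every $r_j$ capped at $2$. With two values this keeps the ratio at $\frac34$. Theorem~\ref{thm:full} shows that over large domains no rule can do so.

\section{Conclusions}
\label{sec:conc}

Theorem~\ref{thm:full} is proved only for clauses. Its proof joins the continuations for all secrets into one term, and we do not know a way to do this for submodular terms. Can $\frac{k}{2k-1}$ be beaten if each such term is revealed in full? Our hard instances also use large domains, which leaves open the optimal ratio as a joint function of the domain size and $k$. Finally, they are not welfare instances, so submodular welfare with $k$ batches may admit a ratio above $\frac{k}{2k-1}$.

\end{document}
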